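# When Small Gain and Small Phase Meet Optimal Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much robustness feedback can achieve for stable square multivariable plants that obey mixed gain and phase bounds. Robustness is measured by the optimal gap-metric margin, and the controller may depend on the plant. First, we consider finitely many frequency bands, each carrying a continuous gain bound or a continuously varying phase sector of width $\pi$. When these bounds can be met strictly, the worst optimal margin over all orders and dimensions is given exactly by one scalar convex problem in two complex variables. Next, we treat easily controllable systems, with phases in $(-\varphi,\varphi)$ at low frequency and gain below $\gamma$ at high frequency. For $\pi/2\le\varphi\le\pi$, their worst optimal margin is positive and equals the margin of the conformal map onto a vase-shaped region. Its square is at least the fraction of the Riemann sphere outside the vase. For $\varphi>\pi$, the worst optimal margin is zero. Finally, for $\varphi=\pi/2$ and $\gamma=1$, the worst optimal loop-shaping level is that of $s^{-3/2}$. It lies between $1.86$ and $1.93$, well below the "magic number" $\sqrt{4+2\sqrt2}\approx2.61$.

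## I. Introduction

A designer expects a Bode plot to reveal whether a plant will be easy to control. For multiple-input multiple-output (MIMO) linear time-invariant systems, singular values supply the gain part of that plot and sectorial phases [2] supply the phase part. Zhao, Chen and Qiu [1] combined the two in a stability theorem with a cut-off frequency and in a small vase theorem. Their motivation was the class of easily controllable systems, whose phases are small at low frequency and whose gains are small at high frequency.

These theorems certify stability, but they do not say how easy such systems are to control. A standard measure is the optimal gap-metric margin $b_{\rm opt}(P)$, whose reciprocal is the optimal level in $\mathcal H_\infty$ loop shaping [7], [8]. We ask for the infimum of $b_{\rm opt}(P)$ over all stable square plants obeying given gain and phase bounds. The order and dimension are unrestricted, and the controller is redesigned for each plant.

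Our main result, Theorem 1, answers this question for strictly feasible bounds on finitely many bands, with phase sectors of width $\pi$. There is a single scalar function $q(s,z)$ such that the Youla parameter $q(s,P(s))$ does as well, in the worst case, as the optimal MIMO design for each plant. The worst margin is thus the value of a scalar convex problem. We then evaluate it for easily controllable systems. For phase bounds between $\pi/2$ and $\pi$, it is the margin of a conformal map, and its square is bounded below by a spherical area. Beyond $\pi$, no uniform margin exists.

Earlier studies addressed related questions. Kanno, Hara and Onishi [6] described easily controllable plants by a finite frequency phase/gain condition, which they related to the loop-shaping level $\sqrt{4+2\sqrt2}$. Mixed stability conditions have been refined in [3]–[5], and [9] gives closed-form optimal controllers for classes of passive networks. Our study differs in finding the exact worst case of the optimal margin over mixed gain/phase classes.

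Several of our tools have precedents. Conformal maps appear in gain margin optimization [10], and controllers that are functions of an uncertain block appear in gain scheduling [11]. Building a weighted Hardy space from an annihilating measure is an idea from uniform algebras [12]. Testing problems on the bidisk with matrix functions of one variable is in the spirit of [13]. The area bound is a spherical version of the Ahlfors–Beurling and Alexander estimate for analytic content [14]–[16].

Section II collects notation and preliminary results. Section III proves the exact formula for frequency-wise bounds. Section IV applies it to easily controllable systems.

## II. Preliminary

### A. Phases of Matrices and Systems

Let $\mathbb C_+$ be the open right half-plane, $\mathbb D$ the open unit disk and $\mathbb T$ the unit circle. The space $\mathcal H_\infty$ consists of the bounded holomorphic functions on $\mathbb C_+$, with no realness requirement. The real-rational functions bounded on $\mathbb C_+$ form $\mathcal{RH}_\infty$, and those bounded on the imaginary axis form $\mathcal{RL}_\infty$. When convenient, we use the variable $\zeta=(s-1)/(s+1)\in\mathbb D$ in place of $s$.

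For a square matrix $A$, write $\operatorname{Re}A=(A+A^*)/2$ and $\|A\|=\bar\sigma(A)$. We say that $A$ *lies in* the closed disk with center $c$ and radius $r$ if $\|A-cI\|\le r$.

The matrix $A$ is **sectorial** if its numerical range excludes $0$. Its largest and smallest phases are the angles of the two rays supporting the numerical range, and they differ by less than $\pi$. The phases lie in $(\theta-\pi/2,\theta+\pi/2)$, modulo $2\pi$, exactly when $\operatorname{Re}(e^{-j\theta}A)>0$. As in [1], the phases of a system on $[0,\omega_c]$ are taken continuous in $\omega$ and centered at $0$ for $\omega=0$.

### B. The Optimal Margin

For a proper real-rational plant $P$, let

$$P\,\#\,C=\begin{bmatrix}I\\P\end{bmatrix}(I+CP)^{-1}\begin{bmatrix}I&C\end{bmatrix},\qquad b_{\rm opt}(P)=\sup_C\|P\,\#\,C\|_\infty^{-1},$$

where $C$ ranges over the real-rational stabilizing controllers.

The proofs also involve irrational and operator-valued plants. If $P$ is holomorphic on $\mathbb C_+$, with values in the bounded operators on a separable Hilbert space, define

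$$T(P,Q)=\begin{bmatrix}I\\P\end{bmatrix}\begin{bmatrix}I-QP&Q\end{bmatrix},\qquad \Gamma(P)=\inf_Q\sup_{s\in\mathbb C_+}\|T(P(s),Q(s))\|,$$

where $Q$ is holomorphic. The operators $T(P,Q)$ are exactly the idempotents whose range is the graph of $P$.

The level $\Gamma$ is invariant under frequency scaling and constant unitary similarity. Also, $\Gamma(P_1\oplus P_2)=\max\{\Gamma(P_1),\Gamma(P_2)\}$, as one sees by taking direct sums and diagonal blocks of $Q$.

**Lemma 1.** *If $P$ is proper, real-rational and has no poles in $\mathbb C_+$, then $\Gamma(P)=1/b_{\rm opt}(P)$.*

*Proof.* A stabilizing controller gives $P\#C=T(P,Q)$ with $Q=(I+CP)^{-1}C$. Hence $\Gamma(P)\le1/b_{\rm opt}(P)$.

Let $G\in\mathcal{RH}_\infty$ stack the normalized right coprime factors of $P$. It is inner, has a left inverse $G_L\in\mathcal{RH}_\infty$, and its range at $s\in\mathbb C_+$ is the graph of $P(s)$. By [7], [8],

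$$1/b_{\rm opt}(P)=\inf\{\|K\|_\infty:K\in\mathcal H_\infty,\ KG=I\}.$$

If $T=T(P,Q)$ is bounded, then $K=G_LT$ satisfies $KG=I$ and $GK=T$. Thus $\|K\|_\infty=\|T\|_\infty$, which gives the reverse inequality. ∎

**Lemma 2.** *Let $P_k$ and $P$ be holomorphic. If $P_k(s)\to P(s)$ and $P_k(s)^*\to P(s)^*$ strongly for every $s\in\mathbb C_+$, then $\Gamma(P)\le\liminf\Gamma(P_k)$.*

*Proof.* Suppose that $\|T(P_k,Q_k)\|_\infty\le M$ along a subsequence. Each $Q_k$ is a block of $T(P_k,Q_k)$, so $\|Q_k\|_\infty\le M$. By Montel's theorem and a diagonal argument, a further subsequence converges pointwise, in the weak operator topology, to a holomorphic $Q$. The products $Q_kP_k$, $P_kQ_k$ and $P_kQ_kP_k$ then converge weakly to $QP$, $PQ$ and $PQP$. Therefore $\|T(P,Q)\|_\infty\le M$. ∎

**Lemma 3.** *Let $A$ be a bounded normal operator and $\rho=I+A^*A$. For every bounded operator $Q$,*

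$$\|T(A,Q)\|^2=1+\|\rho^{1/2}Q\rho^{1/2}-A^*\|^2.$$

*In particular, for scalars $z$ and $q$,*

$$\|T(z,q)\|^2=1+\big|(1+|z|^2)q-\bar z\big|^2.\tag{1}$$

*Proof.* The operator $U=\begin{bmatrix}I&-A^*\\A&I\end{bmatrix}\rho^{-1/2}$ is unitary, and

$$U^*T(A,Q)U=\begin{bmatrix}I&\rho^{1/2}Q\rho^{1/2}-A^*\\0&0\end{bmatrix}.\qquad∎$$

### C. Two Classical Results

The first is the matrix form of von Neumann's inequality [17].

**Lemma 4.** *If $F=[F_{il}]$ is a holomorphic matrix function on $\mathbb D$ and $\Delta$ is a square matrix with $\|\Delta\|<1$, then $\|[F_{il}(\Delta)]\|\le\sup_{\mathbb D}\|F\|$.*

For scalars $c\in\mathcal{RL}_\infty$ and $o,o^{-1}\in\mathcal{RH}_\infty$, define the **tube**

$$\mathcal T=\Big\{P\in\mathcal H_\infty\text{ square, of any size}:\ \operatorname*{ess\,sup}_\omega\frac{\|P(j\omega)-c(j\omega)I\|}{|o(j\omega)|}<1\Big\}.$$

The second result is the parametrization of suboptimal Nehari extensions [18], [19]. The $J$-spectral factor in dimension $n$ is the scalar factor tensored with $I_n$.

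**Lemma 5.** *Suppose that $\mathcal T$ contains a scalar function. Then there is $\Theta\in\mathcal{RH}_\infty^{2\times2}$, with $\Theta^{-1},\Theta_{22}^{-1}\in\mathcal{RH}_\infty$ and $\|\Theta_{21}/\Theta_{22}\|_\infty<1$, having the following property. With*

$$f(s,\delta)=\frac{\Theta_{11}(s)\delta+\Theta_{12}(s)}{\Theta_{21}(s)\delta+\Theta_{22}(s)},$$

*the members of $\mathcal T$ are exactly the functions $f(s,\Delta(s))$, where $\Delta\in\mathcal H_\infty$ is square and $\|\Delta\|_\infty<1$.*

## III. Optimal Robustness with Mixed Gain/Phase Bounds

In this section we state the main theorem, prove its converse part for tubes, and then pass from tubes to gain and phase bounds.

### A. An Exact Formula for the Worst Optimal Margin

**Definition 1 (Specification).** A specification $\Sigma$ divides $[0,\infty]$ into finitely many closed bands that meet only at their end points. On each band it imposes one of the conditions

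$$\bar\sigma(P(j\omega))\le g(\omega)\qquad\text{or}\qquad\operatorname{Re}\big(e^{-j\theta(\omega)}P(j\omega)\big)\ge0,\tag{2}$$

where $g>0$ or $\theta$ is a continuous real function on that band. The class $\mathcal C(\Sigma)$ consists of all square $P\in\mathcal{RH}_\infty$, of any size and order, that satisfy (2). A plant is *strict* if it satisfies all these inequalities strictly. The specification is *regular* if $\mathcal C(\Sigma)$ contains a strict plant.

The phase sectors in (2) have width $\pi$, as in the small vase theorem with necessity in [1]. We reflect the bands to negative frequencies by $g(-\omega)=g(\omega)$ and $\theta(-\omega)=-\theta(\omega)$. A stable rational plant with complex coefficients is called strict if (2) holds strictly on all the bands and their reflections.

**Definition 2 (Envelope).** The envelope of $\Sigma$ is

$$\mathcal D(\Sigma)=\{(s,p(s)):\ s\in\mathbb C_+,\ p\text{ is a strict scalar plant with complex coefficients}\}.$$

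It is open, since adding a small constant preserves strictness.

For an open set $\mathcal D\subset\mathbb C_+\times\mathbb C$, put

$$\lambda(\mathcal D)=\inf_q\sup_{(s,z)\in\mathcal D}\big|(1+|z|^2)q(s,z)-\bar z\big|,\qquad\beta(\mathcal D)=\frac1{\sqrt{1+\lambda(\mathcal D)^2}},\tag{3}$$

where $q$ ranges over the scalar holomorphic functions on $\mathcal D$. This problem is convex in $q$. We set $\beta=0$ if $\lambda=\infty$.

A bound on the supremum in (3) also bounds $|q|$. Montel's theorem therefore shows that a finite infimum is attained. It also gives

$$\lambda(\mathcal D)\le\liminf_k\lambda(\mathcal D_k)\tag{4}$$

whenever every point of $\mathcal D$ has a neighborhood contained in $\mathcal D_k$ for all large $k$.

**Theorem 1 (Worst Optimal Margin).** *Let $\Sigma$ be a regular specification and $\mathcal D=\mathcal D(\Sigma)$. Then*

$$\inf_{P\in\mathcal C(\Sigma)}b_{\rm opt}(P)=\beta(\mathcal D).$$

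*If $\beta(\mathcal D)>0$ and $q$ is a minimizer in (3), then for every strict plant $P$, of any size, the Youla parameter $Q(s)=q(s,P(s))$ is well defined and satisfies $\|T(P,Q)\|_\infty\le1/\beta(\mathcal D)$.*

A fixed scalar controller $C$ corresponds to the special choice $q=C(s)/(1+C(s)z)$. A general $q$ lets the controller depend on the plant, but only through a function that commutes with it. The theorem says that the remaining freedom of MIMO design gains nothing in the worst case.

### B. Construction of Worst-Case Plants in a Tube

For a tube as in Lemma 5, let

$$\mathcal D(\mathcal T)=\{(s,f(s,\delta)):s\in\mathbb C_+,\ \delta\in\mathbb D\}.$$

Since $\det\Theta$ does not vanish, $(\zeta,\delta)\in\mathbb D^2$ are holomorphic coordinates on this set.

**Proposition 1.** *Let $\mathcal T$ be a tube containing a scalar function, and let $M$ be the supremum of $\Gamma(P)$ over its real-rational members. Then $M^2\ge1+\lambda(\mathcal D(\mathcal T))^2$.*

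*Proof.* We work in the variable $\zeta$. By Lemma 5, $f=\sum_lf_l(\zeta)\delta^l$ with $\sum_l\|f_l\|_\infty<\infty$.

*Step 1: Operator-valued plants are no worse.* Let $\Psi$ be holomorphic on $\mathbb D$, with values in the contractions on a separable Hilbert space $\mathcal K$. We claim that

$$\Gamma(f(\cdot,\Psi))\le M.\tag{5}$$

First let $\Delta$ be a complex polynomial matrix with $\|\Delta\|_\infty<1$, and put $\Delta^\sharp(\zeta)=\overline{\Delta(\bar\zeta)}$. The constant unitary $2^{-1/2}\begin{bmatrix}I&I\\jI&-jI\end{bmatrix}$ transforms $\Delta\oplus\Delta^\sharp$ into a polynomial with real coefficients. Up to this similarity, $f(\cdot,\Delta)$ is a direct summand of a real-rational member of $\mathcal T$. Hence $\Gamma(f(\cdot,\Delta))\le M$.

Now let $\Psi_k$ be the Fejér means of $\Psi$, and let $\Pi_k$ be finite-rank orthogonal projections increasing to $I$. Put

$$\Delta_k=(1-1/k)\Pi_k\Psi_k\Pi_k.$$

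This is the direct sum of a polynomial matrix as above and a zero operator. The zero block contributes only copies of the scalar plant $f(\cdot,0)$, so $\Gamma(f(\cdot,\Delta_k))\le M$. At each $\zeta\in\mathbb D$, the operators $\Delta_k$ and $\Delta_k^*$ converge strongly to $\Psi$ and $\Psi^*$. The series for $f$ preserves this convergence, and Lemma 2 gives (5).

*Step 2: A dual certificate.* There is nothing to prove if $\lambda(\mathcal D(\mathcal T))=0$, since $\Gamma\ge1$. Otherwise fix $0<d<\lambda(\mathcal D(\mathcal T))$. Put $\rho=1+|f|^2$ on $\mathbb T^2$. All integrals below are over $\mathbb T^2$ with Haar measure.

If $q\in H^\infty(\mathbb D^2)$, then $T(f,q)$ is bounded and holomorphic. Its supremum norm on $\mathbb D^2$ equals its essential supremum norm on $\mathbb T^2$. By (1), the distance in $L^\infty(\mathbb T^2)$ from $\bar f$ to the weak-* closed subspace $\rho H^\infty(\mathbb D^2)$ therefore exceeds $d$. By duality, there is $v\in L^1(\mathbb T^2)$ such that

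$$\int\zeta^a\delta^bv=0\quad(a,b\ge0),\qquad\Big|\int\frac{\bar fv}{\rho}\Big|>d\int\frac{|v|}{\rho}.\tag{6}$$

Fejér means preserve the first condition and converge in $L^1$, so we may take $v$ to be a trigonometric polynomial. Choose $\varepsilon>0$ small enough that $w=|v|+\varepsilon$ satisfies

$$\Big|\int\frac{\bar fv}{\rho}\Big|>d\int\frac w\rho.\tag{7}$$

*Step 3: A plant built from the certificate.* Let $\mathcal H=L^2(\mathbb T^2,w)$. Its norm is equivalent to the unweighted norm. Choose an integer $L\ge1$ exceeding the absolute value of every exponent of $\zeta$ in $v$, and define

$$\mathcal M=\overline{\operatorname{span}}\{\zeta^a\delta^b:\ a,b\in\mathbb Z,\ a\ge0,\ a+Lb\ge0\}\subset\mathcal H.$$

Each of these monomials has $b\ge0$ or $a\ge L$, so its integral against $v$ vanishes. Consequently,

$$x:=1\in\mathcal M,\qquad y:=\bar v/w\perp\mathcal M,\qquad|y|\le1.$$

The space $\mathcal M$ is invariant under multiplication by $\zeta$ and by $\delta$. Moreover, $\bigcap_{k\ge0}\zeta^k\mathcal M=\{0\}$, and $\bigcup_{k\ge0}\zeta^{-k}\mathcal M$ contains every monomial. With $\mathcal K=\mathcal M\ominus\zeta\mathcal M$, the Wold decomposition thus identifies $\mathcal H$ with $L^2(\mathbb T,\mathcal K)$ and $\mathcal M$ with $H^2(\mathcal K)$.

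Multiplication by $\delta$ commutes with the shift and preserves $H^2(\mathcal K)$. It is therefore multiplication by a holomorphic contractive function $\Psi(\zeta)$ [17]. It follows that the plant $P=f(\cdot,\Psi)$ acts on $\mathcal H$ as multiplication by the scalar function $f$. In particular, it acts as a normal operator.

Let $Q$ be any holomorphic parameter for which $T(P,Q)$ is bounded. Then $Q$ acts on $\mathcal H$ and preserves $\mathcal M$, so $\langle Qx,y\rangle=0$. The operator $X=\rho^{1/2}Q\rho^{1/2}-\bar f$ consequently satisfies

$$\langle X\rho^{-1/2}x,\rho^{-1/2}y\rangle=-\int\frac{\bar fv}{\rho}.$$

Both $\|\rho^{-1/2}x\|^2$ and $\|\rho^{-1/2}y\|^2$ are at most $\int w/\rho$. Thus (7) gives $\|X\|>d$, and Lemma 3 gives $\|T(P,Q)\|_\infty^2>1+d^2$.

By (5), $M^2\ge\Gamma(P)^2\ge1+d^2$. Letting $d$ increase to $\lambda(\mathcal D(\mathcal T))$ completes the proof. ∎

### C. From Tubes to Gain and Phase Bounds

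The regions in (2) can be unbounded and can jump between bands. The next lemma handles both features.

**Lemma 6.** *Let $\Sigma$ be regular. There is a sequence of tubes $\mathcal T_k$, each containing a scalar function, with the following properties.*

- *(a) Every rational member of $\mathcal T_k$ is strict for $\Sigma$.*
- *(b) For every strict $P$, there are $P_k\in\mathcal T_k$, for large $k$, that converge to $P$ pointwise on $\mathbb C_+$.*
- *(c) The sets $\mathcal D_k=\mathcal D(\mathcal T_k)$ are contained in $\mathcal D(\Sigma)$. Every point of $\mathcal D(\Sigma)$ has a neighborhood contained in $\mathcal D_k$ for all large $k$.*

*Proof.* Fix a real strict scalar plant $p_0$, such as a diagonal entry of a strict member of $\mathcal C(\Sigma)$. For large $k$, define closed disks on the gain bands and phase bands, respectively, by

$$D_k(\omega)=\{|z|\le g(\omega)-1/k\},\qquad D_k(\omega)=\{|z-ke^{j\theta(\omega)}|\le k-1/k\}.$$

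Every point at distance less than $1/k$ from $D_k(\omega)$ satisfies (2) strictly.

Every strict plant lies in $D_k(\omega)$ at all frequencies once $k$ is large. On gain bands this follows from compactness. On phase bands, it follows because $\operatorname{Re}A\ge\eta I>0$ implies

$$\|A-kI\|^2\le k^2-2k\eta+\|A\|^2.$$

We take $k$ large enough that $p_0(j\omega)\in D_k(\omega)$.

Let $\zeta_1,\dots,\zeta_m\in\mathbb T$ correspond to the end points of the bands and their reflections, including $0$ and $\infty$. Put

$$e_k(\zeta)=\prod_{i=1}^m\Big(\frac{1-\bar\zeta_i\zeta}2\Big)^{\varepsilon_k},\qquad0<\varepsilon_k\le1/k.$$

This function is holomorphic on $\mathbb D$, continuous on its closure, real on $(-1,1)$ and zero at each $\zeta_i$. It satisfies $|e_k|\le1$ and $\big|e_k-|e_k|\big|\le m\pi\varepsilon_k/2$. Also, $e_k\to1$ locally uniformly on $\mathbb D$.

Consider the disks

$$D_k'(\omega)=p_0+e_k\big(D_k(\omega)-p_0\big),$$

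with $p_0$ and $e_k$ evaluated at frequency $\omega$. Replacing $e_k$ by $|e_k|$ would give a subset of $D_k(\omega)$, by convexity. We can therefore choose $\varepsilon_k$ so small that $D_k'(\omega)$ lies within $1/(3k)$ of $D_k(\omega)$ for every $\omega$.

The center $c'$ and radius $r'$ of $D_k'$ are continuous on the whole circle, because $e_k$ vanishes at the jumps. They are also conjugate symmetric. Trigonometric approximation and spectral factorization give $c\in\mathcal{RL}_\infty$ and $o,o^{-1}\in\mathcal{RH}_\infty$ with

$$|c-c'|<\frac1{12k},\qquad\Big||o|-r'-\frac1{6k}\Big|<\frac1{12k}.$$

The open disk with center $c$ and radius $|o|$ contains $D_k'$ and lies within $1/(3k)$ of it. Let $\mathcal T_k$ be the corresponding tube. It contains $p_0$. Its disks lie within $2/(3k)$ of $D_k$, which proves (a).

For (b), take $P_k=p_0I+e_k(P-p_0I)$. This function lies in $D_k'(\omega)$ for large $k$.

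For (c), each $f(\cdot,\delta)$ with constant $\delta\in\mathbb D$ is a strict scalar plant by (a). Hence $\mathcal D_k\subset\mathcal D(\Sigma)$. Conversely, let $p$ be a strict scalar plant. For some $\eta>0$ and all large $k$, every $p+u$ with $|u|\le\eta$ lies in $D_k(\omega)$. By Lemma 5, $\mathcal D_k$ then contains all points

$$\big(s,\ p_0(s)+e_k(s)(p(s)+u-p_0(s))\big),\qquad s\in\mathbb C_+,\ |u|\le\eta.$$

Since $e_k\to1$ locally uniformly, these points eventually cover a fixed neighborhood of any given $(s_0,p(s_0))$. ∎

*Proof of Theorem 1.* Let $M=\sup_{P\in\mathcal C(\Sigma)}\Gamma(P)$. By Lemma 1, we must show that $M=1/\beta(\mathcal D)$.

Proposition 1 and Lemma 6(a) give $M^2\ge1+\lambda(\mathcal D_k)^2$. Lemma 6(c) and (4) then give $M\ge1/\beta(\mathcal D)$.

For the reverse inequality, assume $\beta(\mathcal D)>0$. Let $q$ be a minimizer in (3), and let $P$ be strict. If $z$ is an eigenvalue of $P(s)$ with unit eigenvector $x$, then $x^*Px$ is a strict scalar plant taking the value $z$ at $s$. Hence $(s,z)\in\mathcal D$. The holomorphic functional calculus therefore defines a holomorphic function $Q(s)=q(s,P(s))$.

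Take $P_k$ from Lemma 6(b), and write $P_k=f(\cdot,\Delta)$ using the parametrization of $\mathcal T_k$. For fixed $s$, apply Lemma 4 to

$$\delta\longmapsto T\big(f(s,\delta),q(s,f(s,\delta))\big).$$

Since $\mathcal D_k\subset\mathcal D$, identity (1) yields

$$\big\|T\big(P_k(s),q(s,P_k(s))\big)\big\|\le1/\beta(\mathcal D).$$

Letting $k\to\infty$ proves the asserted bound for $P$.

Finally, any $P\in\mathcal C(\Sigma)$ is the limit, as $\tau\uparrow1$, of the strict plants $(1-\tau)p_0I+\tau P$. Lemma 2 gives $\Gamma(P)\le1/\beta(\mathcal D)$. ∎

## IV. Optimal Robustness of Easily Controllable Systems

We now specialize to constant bounds. For an open set $\Omega\subset\mathbb C$, define $\lambda(\Omega)$ and $\beta(\Omega)$ by (3), with $q$ depending only on $z$. If $F$ maps $\mathbb C_+$ conformally onto $\Omega$, the substitution $Q=q\circ F$ gives

$$\beta(\Omega)=1/\Gamma(F).\tag{8}$$

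Suppose that all the open disks and half-planes of a regular specification, including their reflections, lie in a simply connected domain $\Omega\subset\mathbb C$. By the argument principle, every strict scalar plant maps $\mathbb C_+$ into $\Omega$. Thus $\mathcal D(\Sigma)\subset\mathbb C_+\times\Omega$, and Theorem 1 gives

$$b_{\rm opt}(P)\ge\beta(\Omega)\qquad\text{for all }P\in\mathcal C(\Sigma).\tag{9}$$

### A. A Small Vase Theorem for the Optimal Margin

Fix $\omega_c\in(0,\infty)$ and $\gamma>0$. Let $\mathcal E(\varphi,\gamma)$ be the class of square $P\in\mathcal{RH}_\infty$ such that

- $P(j\omega)$ is sectorial with phases in $(-\varphi,\varphi)$ for $\omega\in[0,\omega_c]$; and
- $\bar\sigma(P(j\omega))<\gamma$ for $\omega\in[\omega_c,\infty]$.

For $\varphi\le\pi$, let $\mathcal V(\varphi,\gamma)$ be the larger class in which, at each $\omega\in[0,\infty]$, at least one of these two conditions holds. The associated vase is

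$$\Omega_{\varphi,\gamma}=\{|z|<\gamma\}\cup\{z\ne0:|\angle z|<\varphi\}.$$

**Theorem 2 (Optimal Margin of a Vase).** *Let $\pi/2\le\varphi\le\pi$, and let $F$ map $\mathbb C_+$ conformally onto $\Omega_{\varphi,\gamma}$. Then*

$$\inf_{P\in\mathcal V(\varphi,\gamma)}b_{\rm opt}(P)=\inf_{P\in\mathcal E(\varphi,\gamma)}b_{\rm opt}(P)=\beta(\Omega_{\varphi,\gamma})=\frac1{\Gamma(F)}>0.$$

*Both infima are unchanged if only scalar plants are allowed.*

*Proof.* Let $P\in\mathcal V(\varphi,\gamma)$. Where the phase condition holds, the phase spread is less than $\pi$. Hence $\operatorname{Re}(e^{-j\theta}P(j\omega))>0$ for some $|\theta|\le\varphi-\pi/2$. This inequality and the gain inequality are both open conditions. By compactness, $P$ is strict for a specification with piecewise constant bounds whose open regions lie in the vase. The vase is star-shaped, so (9) gives $b_{\rm opt}(P)\ge\beta(\Omega_{\varphi,\gamma})$.

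For the converse, take $0<\varphi'<\varphi$ and $0<\gamma'<\gamma<R$. Consider the Jordan domain

$$\Omega'=\{|z|<\gamma'\}\cup\{0<|z|<R,\ |\angle z|<\varphi'\}.$$

By symmetry and Carathéodory's theorem, there is a conformal map $H:\mathbb C_+\to\Omega'$ that is real on the positive axis and extends to a homeomorphism of the closures, with $H(0)=R$ and $H(\infty)=-\gamma'$. It maps the positive frequency axis onto the lower half of $\partial\Omega'$. Scale frequency so that $H(j\omega_c)=\gamma'e^{-j\varphi'}$.

On $[0,\omega_c]$, the function $H(j\omega)$ is nonzero and has phase in $[-\varphi',0]$. On $[\omega_c,\infty]$, it has modulus $\gamma'$. It is therefore a uniform limit of scalar members of $\mathcal E(\varphi,\gamma)$. By Lemma 2 and (8), the infimum of $b_{\rm opt}$ over those members is at most $\beta(\Omega')$. Letting $\Omega'$ increase to the vase and using (4) proves the equalities.

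Finally, the vase is contained in $\mathbb C\setminus(-\infty,-\gamma]$. This is the conformal image of $\mathbb C_+$ under $s^{-2}-\gamma$. That plant is rational and hence stabilizable, so (8) gives positivity. ∎

### B. The Threshold at Phase $\pi$

The range of $\varphi$ in Theorem 2 cannot be extended upward.

**Theorem 3.** *If $\varphi>\pi$ and $\gamma>0$, then $\inf_{P\in\mathcal E(\varphi,\gamma)}b_{\rm opt}(P)=0$, even for scalar plants.*

*Proof.* Choose $\nu\in(0,1)$ with $\pi+\nu\pi/2<\varphi$, and let

$$P_k(s)=k\,\frac{1-s}{(1+s)^{1+\nu}}.$$

Its phase is $-(2+\nu)\arctan\omega\in(-\varphi,0]$, and its gain tends to zero. After frequency scaling, it is a uniform limit of members of $\mathcal E(\varphi,\gamma)$. By Lemmas 1 and 2, it suffices to show that $\Gamma(P_k)\to\infty$.

Suppose that $\|T(P_k,Q)\|_\infty\le M$, and put $Y=P_kQ$. Then

$$|Y|\le M,\qquad Y(1)=0,\qquad|P_k(1-Y)|\le M.$$

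Choose $s_0\in(0,1)$ with $(1-s_0)/(1+s_0)=1/(2M)$. The Schwarz lemma gives $|Y(s_0)|\le1/2$, while $|P_k(s_0)|\ge k/(4M)$. Hence $M^2\ge k/8$. ∎

This loss of margin comes from mixing gain and phase. To see this, take a regular specification with the single phase band $[0,\infty]$, where $\theta(0)=\theta(\infty)=0$ and $|\theta|\le(r-1)\pi/2$ for an integer $r\ge1$. Extend $\theta$ harmonically to $\mathbb C_+$. Every strict scalar plant has winding number zero, so the maximum principle gives a branch of $\log z$ on $\mathcal D(\Sigma)$ with $|\operatorname{Im}\log z-\theta(s)|<\pi/2$. Then $z^{-1/r}\in\mathbb C_+$, and any parameter $Q$ for the plant $s^{-r}$ gives an admissible $q=Q(z^{-1/r})$. By Theorem 1, every plant in this class satisfies $b_{\rm opt}(P)\ge b_{\rm opt}(s^{-r})>0$, however large $r$ is.

### C. An Area Bound

Let $d\mu(z)=dA(z)/(\pi(1+|z|^2)^2)$ be the uniform probability measure on the Riemann sphere.

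**Theorem 4 (Omitted Area).** *Every nonempty open set $\Omega\subset\mathbb C$ satisfies $\beta(\Omega)^2\ge\mu(\mathbb C\setminus\Omega)$. In particular, if $\pi/2\le\varphi\le\pi$, every $P\in\mathcal V(\varphi,\gamma)$ satisfies*

$$b_{\rm opt}(P)\ge\sqrt{\frac{1-\varphi/\pi}{1+\gamma^2}}.$$

*Proof.* Let $E=\mathbb C\setminus\Omega$ and $a=\mu(E)$. We may assume $a>0$. Define the holomorphic function

$$q(z)=\frac1a\int_E\frac{d\mu(\xi)}{z-\xi},\qquad z\in\Omega.$$

It averages the Youla parameters of the static gains $-1/\xi$. We have

$$(1+|z|^2)q(z)-\bar z=\frac1a\int_E\frac{1+\bar z\xi}{z-\xi}\,d\mu(\xi).$$

The map $\xi\mapsto u=(1+\bar z\xi)/(z-\xi)$ is a rotation of the sphere, so it preserves $\mu$. After one more rotation, the modulus of the right side is $a^{-1}\int_{E'}\operatorname{Re}u\,d\mu$ for a set $E'$ of measure $a$.

Among such sets, the integral is largest for a half-plane $\{\operatorname{Re}u>c\}$. The density of $\operatorname{Re}u$ is $\frac12(1+x^2)^{-3/2}$. For that half-plane,

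$$a=\frac12\Big(1-\frac c{\sqrt{1+c^2}}\Big),\qquad\int_{\operatorname{Re}u>c}\operatorname{Re}u\,d\mu=\frac1{2\sqrt{1+c^2}}=\sqrt{a(1-a)}.$$

Thus $\lambda(\Omega)^2\le(1-a)/a$, which means $\beta(\Omega)^2\ge a$. For the vase, $a=(1-\varphi/\pi)/(1+\gamma^2)$, and Theorem 2 applies. ∎

No better bound in terms of area alone is possible. For $\Omega=\{|z|<\gamma\}$, the mean of $z((1+|z|^2)q-\bar z)$ on $|z|=r<\gamma$ is $-r^2$. Hence $\lambda(\Omega)\ge\gamma$, and the area bound is an equality.

### D. Application: The Magic Number

Consider plants that are strictly passive at low frequency and strictly contractive at high frequency, so that $\varphi=\pi/2$ and $\gamma=1$. A static gain $cI$ guarantees the chordal distance from $-1/c$ to the vase. This distance is largest at $c=\sqrt2-1$, where it equals $\sin(\pi/8)$. Its reciprocal is the number $\sqrt{4+2\sqrt2}$ that appears in [6]. Theorem 4 already lowers this level to $2$. The sharp level is as follows.

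**Proposition 2.** *Over plants of all orders and dimensions,*

$$\sup_{P\in\mathcal E(\pi/2,1)}\frac1{b_{\rm opt}(P)}=\Gamma(s^{-3/2}),\qquad1.86<\Gamma(s^{-3/2})<1.93.$$

*Proof.* Rotations of the sphere act on the idempotents $T(z,q)$ by unitary similarity, so they preserve $\beta$. The vase $\Omega_{\pi/2,1}$ and the sector $S=\{z\ne0:|\angle z|<3\pi/4\}$ are both unions of two hemispheres whose boundaries are perpendicular. They therefore have the same $\beta$. Since $s^{-3/2}$ maps $\mathbb C_+$ conformally onto $S$, Theorem 2 gives the equality.

*Lower bound.* Suppose that $|(1+|z|^2)q-\bar z|\le\lambda$ on $S$. Put $z=e^x$ with $x=t+jy$. The holomorphic function $R=2zq-1$ satisfies

$$|R-\tanh t|\le\lambda\operatorname{sech}t,\qquad|y|<3\pi/4.$$

Let $G(x)=1+\cosh(2x/5)$, so that $|G|=\cosh(2t/5)+\cos(2y/5)$. Integrate $(R-\tanh t)G$ around rectangles exhausting the strip. The vertical sides contribute nothing in the limit. The theorems of Cauchy and Green give

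$$\Big|\iint_{|y|<3\pi/4}G\operatorname{sech}^2t\,dt\,dy\Big|\le2\lambda\int_{\mathbb R}\Big(\cosh\frac{2t}5+\cos\frac{3\pi}{10}\Big)\operatorname{sech}t\,dt.$$

For $0<a<1$,

$$\int_{\mathbb R}\frac{\cosh at}{\cosh^2t}\,dt=\frac{\pi a}{\sin(\pi a/2)},\qquad\int_{\mathbb R}\frac{\cosh at}{\cosh t}\,dt=\frac{\pi}{\cos(\pi a/2)}.$$

Therefore

$$\lambda\ge\frac{3/2+\sin(3\pi/10)/\sin(\pi/5)}{\sec(\pi/5)+\cos(3\pi/10)}>1.577,$$

and $\Gamma(s^{-3/2})\ge\sqrt{1+1.577^2}>1.86$.

*Upper bound.* Take $P=s^{-3/2}$ and $C=(\sqrt2s+1)/(s+\sqrt2)$. Then

$$P\#C=\frac1\chi\begin{bmatrix}s^{3/2}\\1\end{bmatrix}\begin{bmatrix}s+\sqrt2&\sqrt2s+1\end{bmatrix},\qquad\chi=s^{3/2}(s+\sqrt2)+\sqrt2s+1.$$

With $r=\sqrt s$ and $\xi=r+1/r$, we have $\chi=(r+1)r^2(\xi^2-\xi+\sqrt2-1)$. Both roots of the quadratic have real part $1/2$, whereas $\operatorname{Re}\xi\ge\sqrt2$ for $|\angle r|\le\pi/4$. Also, $\chi(0)=1$. Thus $P\#C$ is holomorphic on $\mathbb C_+$ and continuous on its closure, including infinity.

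For $\omega=e^y$, put $c=\cosh(y/2)=1+u$ and $h=\cosh(5y/2)\ge1+25u+100u^2$. Direct calculation gives

$$\|(P\#C)(j\omega)\|^{-2}=\frac{2h+4c-8c^2+4+\sqrt2}{6(h+c)}.$$

The numerator minus $0.27$ times the denominator equals

$$0.38h+2.38c-8c^2+4+\sqrt2\ \ge\ 0.174-4.12u+30u^2\ >\ 0.$$

Hence $\Gamma(s^{-3/2})\le0.27^{-1/2}<1.93$. ∎

By Lemmas 1 and 2, all the lower bounds on $b_{\rm opt}$ above extend to semi-stable rational plants that are pointwise limits on $\mathbb C_+$ of plants in the stated classes.

Three questions remain open. We have no closed form for $\Gamma(s^{-3/2})$. We do not know whether scalar plants always give the infimum in Theorem 1, as they do in Theorem 2. For phase sectors narrower than $\pi$, enlarging each sector to a half-plane gives a valid margin, but we have not determined the exact MIMO value.
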